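# A Single Conductance Controls the Near-Zero Level Ratios of Complex Gaussian Chiral Ensembles with Slowly Varying Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider chiral Hamiltonians with a fixed number of zero modes and independent centred complex Gaussian hopping elements. The variances are positive and vary slowly over a bounded-degree graph of cells, but are otherwise arbitrary. We define one parameter $g$, the number of orbitals in a cell divided by the largest effective resistance of the graph. We prove that as $g\to\infty$ the ratios of the levels nearest zero converge to those of the chiral Gaussian unitary ensemble. The underlying error bound is a power of $g$ and does not involve the matrix size. In the same limit, the zero modes and the low-lying eigenfunctions have asymptotically equal weights in any given cell. For exponential or power-law band profiles of width $W$ in a box of side $L$, this covers $W^2\gg L$ in $d=1$, $W^2\gg\log L$ in $d=2$, and any diverging $W$, at unrestricted volume, in $d\ge3$. Strictly finite-range profiles are not covered, and the overall energy scale is not determined.

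## I. Introduction

The levels nearest zero of a chiral Hamiltonian are expected to follow a chiral Gaussian ensemble whenever the wave dynamics is ergodic [1]. A realistic ensemble, however, has a different variance for each matrix element. Shukla [2] analysed the chiral Brownian ensemble (Ch-BE) as a description of such multi-parametric ensembles. In that picture a single parameter governs the statistics, and the stationary chiral class is reached when it diverges. The treatment near zero energy in [2] is approximate, and it leaves open which ensembles do reach that class.

The physical answer is the Thouless criterion: random matrix statistics should hold when the dimensionless conductance is large [3–5]. For band matrices in one dimension this gives the condition $W^2\gg L$ [6].

At the hard edge, universality is known for identically distributed elements [7], and for the least singular value of sparse mean-field matrices [8]. The singularity at the origin of structured matrices is studied in [9].

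Most results for spatially extended systems concern the bulk. Delocalization of band matrices is known for $W\ge L^{1/2+\varepsilon}$ in $d=1$ [10] and for $W\ge L^{\varepsilon}$ in $d\ge2$ [11]. For Gaussian block models, the optimal condition in $d=1$ is reached in [12], and $W\ge(\log L)^{1+\varepsilon}$ in $d=2$ is reached in [13]. Complex eigenvalues of block band matrices are treated in [14]. For the Anderson model in $d\ge3$, absolutely continuous spectrum is obtained in [15], and bulk universality at polynomially small disorder in [16]. None of these works gives hard-edge statistics for general spatial variance profiles or uniformly in the volume.

Here we prove that the Thouless criterion is sufficient at the hard edge, for centred complex Gaussian ensembles with slowly varying variances. We assume no translation invariance, block structure or normalization of the variances. The proof uses no local law and no information about the level density, which is expected to be singular in low-dimensional chiral systems [17].

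The main step is an ergodicity estimate for zero modes. We write the joint probability density function (JPDF) of their intensities as a sum of stationary measures of Markov chains. An integration by parts then gives a closed linear inequality for these measures, with coefficient of order $1/g$.

Three ideas come from earlier work. The density formula is of the Kac–Rice type familiar from random polynomials [18]. Combining a Ward identity with a resistance bound goes back to Disertori, Spencer and Zirnbauer [19]. Recovering small singular values from a few sampled columns of the inverse is due to Tao and Vu [7].

Section II defines the ensemble and states the results. Section III gives the JPDF of a zero mode, and section IV derives the ergodicity estimate from it. Sections V and VI treat the eigenfunctions and the levels. Section VII applies the results to bipartite lattices and to the Ch-BE, and section VIII lists open questions. Four derivations are placed in appendices.

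## II. Ensemble and its conductance

### A. Definitions

Let

$$H=\begin{pmatrix}0&C\\ C^\dagger&0\end{pmatrix},\qquad \langle |C_{ij}|^2\rangle=h_{ij}>0 . \tag{1}$$

Here $C$ is an $N\times(N+\nu)$ matrix of independent, centred, circular complex Gaussians, $\nu\ge0$, and $\langle\cdot\rangle$ is the ensemble average. A matrix or vector of this kind with unit variances is called *standard*. Standard $C$ gives the chiral Gaussian unitary ensemble (Ch-GUE).

The positive levels $e_1\le\dots\le e_N$ of $H$ are the singular values of $C$. We write $CZ_k=e_kX_k$ with unit vectors $X_k,Z_k$. The kernel of $C$ consists of the zero modes, or *chiral states*, and $Z_{1-\nu},\dots,Z_0$ denotes an orthonormal basis of it. The spectrum up to scale is encoded in

$$q_k(C)=\frac{e_k^{-2}}{\sum_{l=1}^N e_l^{-2}}\quad(1\le k\le N). \tag{2}$$

We put $q_k=0$ for $k>N$ and $q_k=1$ for $k\le0$.

Fix $n,K,\Delta,R\ge1$. A *cell structure* on an index set is a partition into cells of size between $n$ and $Kn$, together with a connected graph whose vertices are the cells. The degrees are at most $\Delta$. With unit resistors on the edges, the effective resistance between any two cells is at most $R$. A positive function $f$ on the indices is *$Q$-regular* if $f_j\le Qf_k$ whenever $j,k$ lie in the same cell or in adjacent cells.

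Slow variation means the following.

> **Condition (S).** The columns of $C$ carry a cell structure for which every row of $h$ is $K$-regular. The rows of $C$ carry a cell structure for which every column of $h$ is $K$-regular.

The two graphs need not be related. The conductance is

$$g=n/R . \tag{3}$$

Throughout, $m=\lfloor g^{1/6}\rfloor$, and $E_a$ is the coordinate projection onto an index set $a$.

### B. Results

In both theorems $c_0$ is a sufficiently large constant depending only on $K,\Delta,\nu$.

**Theorem 1 (spectral statistics).** *Let the ensemble (1) satisfy (S) with $g\ge c_0$. Then $C$ can be coupled to a standard $m\times(m+\nu)$ matrix $G$ so that*

$$\mathrm{Prob}\Big(\sum_{k\ge1}\big(q_k(C)-q_k(G)\big)^2>c_0\,g^{-1/12}\Big)\le c_0\,g^{-1/12}. \tag{4}$$

*Along any sequence of such ensembles with $K,\Delta,\nu$ fixed and $g\to\infty$, and for every fixed $k$,*

$$\Big(\frac{e_2}{e_1},\dots,\frac{e_k}{e_1}\Big)\longrightarrow\Big(\frac{\zeta_2}{\zeta_1},\dots,\frac{\zeta_k}{\zeta_1}\Big)\quad\text{in distribution}. \tag{5}$$

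*Here $\zeta_l>0$, and $\zeta_1^2<\zeta_2^2<\cdots$ is the Bessel point process of order $\nu$, the hard-edge limit of the Ch-GUE.*

**Theorem 2 (strength statistics).** *Under the same assumptions, fix a cell $a$ of columns. Each of the following holds with probability at least $1-c_0g^{-1/12}$.*

*(a) There is a random $\lambda_a>0$ such that, for all $1-\nu\le k,l\le N$,*

$$\big|Z_k^\dagger E_aZ_l-\lambda_a\delta_{kl}\big|\le c_0\,g^{-1/24}\,\lambda_a\,(q_kq_l)^{-1/2}. \tag{6}$$

*The same statement holds for the vectors $X_k$ and a cell of rows.*

*(b) Let $\nu\ge1$ and let $I\subset a$ be a fixed set of $m$ columns. In a suitable coupling, the restrictions of the chiral states to $I$ form the span of $v^{-1/2}\xi_1,\dots,v^{-1/2}\xi_\nu$. Here the $\xi_l$ are independent standard vectors, and $v$ is a positive diagonal matrix, independent of them, with $v_i\le Kv_{i'}$ for all $i,i'\in I$.*

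Thus, for large $g$, the low-lying eigenfunctions share one envelope $\lambda_a$. We do not claim that this envelope is flat or deterministic.

From now on $g$ is large, so that $n\ge m^6$ is large too. Constants in $O(\cdot)$ depend only on $K,\Delta,\nu$.

## III. JPDF of a chiral state

### A. Bordered matrices and probes

Let $A$ be $C$ or $C^\dagger$. A *bordered matrix* is obtained from $A$ by deleting a fixed set of at most $m$ rows and appending at most $\nu+2$ independent standard columns. The appended columns are called *auxiliary* and belong to no cell.

A *probe* of weight $f>0$ is a further independent Gaussian row, with variances $f_j$ in the original columns and zeros in the auxiliary ones. We never add more than $m+\nu+2$ probes. These numbers are small compared with $n$, so all maximal minors of the resulting matrices are almost surely nonzero.

For a vector $\psi$ write

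$$y_j=|\psi_j|^2,\qquad y(a)=\sum_{j\in a}y_j,\qquad f(\psi)=\sum_{j\ \mathrm{original}}f_jy_j .$$

Let $\mathcal K$ be the kernel of a bordered matrix and let $k=\dim\mathcal K$. We give $\mathcal K$ the squared norm $\mathbf 1(\psi)$, corresponding to the constant weight. It is positive definite because the auxiliary columns are linearly independent. Let $M_f$ be the Hermitian operator on $\mathcal K$ that represents $f(\psi)$.

A probe of weight $f$ restricts to a Gaussian linear form on $\mathcal K$, whose value at $\psi$ has variance $f(\psi)$. In particular, adding $k-l$ probes of weight $\mathbf 1$ cuts $\mathcal K$ down to a uniformly distributed $l$-dimensional subspace.

### B. The density

Add $k\ge1$ probes to a bordered matrix, so that it becomes square. We again denote its variances by $h_{ij}$. Put $y_j=e^{t_j}$ and regard $t$ modulo a common shift. Lebesgue measure on this space is obtained by setting one coordinate to zero, and it does not depend on which one.

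For a bijection $\sigma$ from columns to rows, define

$$P_{lj}=\frac{h_{\sigma(l)j}\,y_j}{\sum_{j'} h_{\sigma(l)j'}\,y_{j'}},\qquad \mathcal L=1-P,\qquad w=\prod_lP_{ll},\qquad \mu_j=w\det\mathcal L^{(j)} . \tag{7}$$

Here $\mathcal L^{(j)}$ is $\mathcal L$ with row and column $j$ removed. We consider only those $\sigma$ with $w>0$.

The stochastic matrix $P$ is irreducible. Indeed, every column leads to every original column, and some original column is matched to a row of full support. By the Markov chain tree theorem, $\mu_j>0$ and $\mu P=\mu$.

If the probe $i$ is deleted, the null vector of the remaining rows has log-intensities $t$ with density (appendix A)

$$\rho_i(t)=\sum_\sigma\mu_{\sigma^{-1}(i)}(t,\sigma). \tag{8}$$

Changing the deleted probe therefore changes only the point at which the stationary measure $\mu$ is evaluated.

## IV. Response of a chiral state to a change of probe

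The following estimate is the core of the paper.

**Proposition 3.** *Consider a bordered matrix with $k\ge2$. Let $f$ be $Q$-regular, where $Q\ge K$ and $\varepsilon:=Q^4\Delta/g\le1/16$. Compress $M_f$ to a uniformly random two-dimensional subspace of $\mathcal K$, and let $e^{2r}\ge1$ be the ratio of its two eigenvalues. Then*

$$\langle r\coth r-1\rangle\le8\varepsilon . \tag{9}$$

To prove it, select the plane with $k-2$ probes of weight $\mathbf 1$. Then add a probe $i$ of weight $f$ and a probe $i'$ of weight $\mathbf 1$. This gives a square matrix as in section III B, and all its rows are $Q$-regular on the original columns. Let

$$\Phi(t)=\log\frac{f(\psi)}{\mathbf 1(\psi)} .$$

In subsections A–C the bijection $\sigma$ is fixed, and all integrals are over $t$.

### A. Integration by parts

For a probability vector $\alpha$ on the columns, put $\mu_\alpha=\sum_j\alpha_j\mu_j$. Given two such vectors $\alpha,\beta$, the equation

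$$\mathcal LV=\mu_\beta\,\alpha-\mu_\alpha\,\beta \tag{10}$$

determines $V$ up to an additive constant. It therefore defines a vector field on the space of $t$. Appendix B shows that

$$\int(\mu_\alpha-\mu_\beta)\,F=\int V\cdot\nabla F \tag{11}$$

for the three functions $F$ used below.

Taking $F=1$ shows that $\mathcal N_\sigma=\int\mu_j$ does not depend on $j$. By eq. (8), $\sum_\sigma\mathcal N_\sigma=1$.

### B. A resistance bound at every $t$

For a cell $a$ and a function $u$ on the columns, write

$$\mu(a)=\sum_{j\in a}\mu_j,\qquad \bar\mu_a=\frac{\mu(a)}{|a|},\qquad \bar u_a=\frac{\sum_{j\in a}\mu_ju_j}{\mu(a)},\qquad P_l(a)=\sum_{j\in a}P_{lj}.$$

By stationarity, $\omega^a_l=\mu_lP_l(a)/\mu(a)$ is a probability vector.

For $j\in a$, regularity places $P_{lj}/P_l(a)$ within a factor $Q$ of $y_j/y(a)$. The same then holds for $\mu_j/\mu(a)$, which is its $\omega^a$-average over $l$. For adjacent cells $a,b$, both $P_l(a)/P_l(b)$ and $\mu(a)/\mu(b)$ are similarly within a factor $Q$ of $y(a)/y(b)$. The intensities cancel from these comparisons, and we obtain

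$$Q^{-2}\frac{\mu_j}{\mu(a)}\le\frac{P_{lj}}{P_l(a)}\le Q^{2}\frac{\mu_j}{\mu(a)}\quad(j\in a),\qquad \omega^a\le Q^2\omega^b\quad(a\sim b). \tag{12}$$

Consider the energy

$$\mathcal E(u)=\sum_{l,j}\mu_lP_{lj}(u_l-u_j)^2=2\sum_l\mu_lu_l(\mathcal Lu)_l,$$

and let $\mathcal E_a$ be the part of the double sum with $j\in a$. Eq. (12) and Jensen's inequality give

$$\sum_l\omega^a_l(u_l-\bar u_a)^2\le Q^2\mathcal E_a/\mu(a).$$

The triangle inequality in $L^2(\omega^a)$ then yields, for adjacent cells,

$$|\bar u_a-\bar u_b|\le Q^2\Big(\sqrt{\mathcal E_a/\mu(a)}+\sqrt{\mathcal E_b/\mu(b)}\Big). \tag{13}$$

Now let $a\ne b$ be arbitrary cells, and let $\alpha,\beta$ be uniform on them. Eq. (10) becomes

$$V=\bar\mu_a\bar\mu_b\,u,\qquad \mathcal Lu=\frac{1_a}{\mu(a)}-\frac{1_b}{\mu(b)}, \tag{14}$$

so that $\mathcal E(u)=2(\bar u_a-\bar u_b)$.

Take the unit current flow from $a$ to $b$ on the cell graph. Its energy is at most $R$. Let $\theta_c$ be the sum of its absolute values over the edges at the cell $c$. Then $\sum_c\theta_c^2\le2\Delta R$ and $\theta_a,\theta_b\ge1$. Put

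$$\Omega=\sum_c\frac{\theta_c^2}{\mu(c)}\le\frac1n\sum_c\frac{\theta_c^2}{\bar\mu_c}.$$

Summing eq. (13) along the flow and using Cauchy–Schwarz gives $\bar u_a-\bar u_b\le Q^2\sqrt{\mathcal E(u)\,\Omega}$. Hence

$$\bar u_a-\bar u_b\le2Q^4\Omega . \tag{15}$$

This is a form of the known fact that the capacity of a Markov chain is at least that of its symmetrization [20].

We also need a pointwise bound. Run the chain $P$ from a column $l$, and let $J$ be its position at the first time $\ge1$ at which it lies in $a$. Write $\mathsf E_l$ for the expectation over the chain. The law of $J$ is a mixture of the distributions $P_{l'j}/P_{l'}(a)$, so by eq. (12)

$$Q^{-2}\frac{\mu_j}{\mu(a)}\le\mathrm{Prob}_l(J=j)\le Q^2\frac{\mu_j}{\mu(a)} . \tag{16}$$

Since $\mathcal Lu\le0$ outside $a$, optional stopping gives $(Pu)_l\le\mathsf E_lu_J$. Therefore

$$\max u\le\frac1{\mu(a)}+Q^{-2}\bar u_a+(1-Q^{-2})\max u ,$$

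that is, $\max u\le\bar u_a+Q^2/\mu(a)$. In the same way $\min u\ge\bar u_b-Q^2/\mu(b)$. Writing $\operatorname{osc}=\max-\min$, we conclude that

$$\operatorname{osc}u\le3Q^4\Omega . \tag{17}$$

### C. A closed inequality for the stationary measure

Differentiate $\mu\mathcal L=0$ in the direction $u$ of eq. (14). This gives $(\partial_u\mu)\mathcal L=\mu\,\partial_uP$, where $\partial_uP_{lj}=P_{lj}(u_j-(Pu)_l)$. Applying both sides to the vector $u$ gives

$$\partial_u\log\frac{\bar\mu_a}{\bar\mu_b}=\sum_{l,j}\mu_lP_{lj}\big(u_j-(Pu)_l\big)^2\le\mathcal E(u)\le4Q^4\Omega .$$

Eq. (11) with $F=\bar\mu_a/\bar\mu_b$ now shows that

$$\int\frac{\bar\mu_a^2}{\bar\mu_b}\le\mathcal N_\sigma+\frac{4Q^4}{n}\sum_c\theta_c^2\int\frac{\bar\mu_a^2}{\bar\mu_c}.$$

The integrals on the two sides have the same form, and they are finite by appendix B. Their maximum $\mathcal M$ over all pairs of cells thus satisfies $\mathcal M\le\mathcal N_\sigma+8\varepsilon\mathcal M$. Since $\varepsilon\le1/16$, we get $\mathcal M\le2\mathcal N_\sigma$. Using $2\bar\mu_a\bar\mu_b\le\bar\mu_a^2+\bar\mu_b^2$,

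$$\int\frac{\bar\mu_a\bar\mu_b}{\bar\mu_c}\le2\mathcal N_\sigma\qquad\text{for all cells }a,b,c. \tag{18}$$

No sum over the volume has been taken, which is why the final estimates do not depend on $N$.

### D. Proof of Proposition 3

Condition on the plane, and let $\lambda e^{\pm r}$ be the eigenvalues of the compression of $M_f$. Let $s$ be uniform on $[0,1]$.

If probe $i$ is deleted, probe $i'$ selects a line that is uniform with respect to the form $\mathbf 1$. Then $e^\Phi$ has the law of $\lambda(se^r+(1-s)e^{-r})$. If $i'$ is deleted, the line is uniform with respect to $f$, and $e^{-\Phi}$ has the law of $\lambda^{-1}(se^r+(1-s)e^{-r})$. Since

$$\int_0^1\log\big(se^r+(1-s)e^{-r}\big)\,ds=r\coth r-1,$$

eq. (8) gives

$$2\langle r\coth r-1\rangle=\sum_\sigma\int(\mu_j-\mu_{j'})\,\Phi,\qquad j=\sigma^{-1}(i),\quad j'=\sigma^{-1}(i'). \tag{19}$$

Fix $\sigma$. Because $w>0$, the columns $j,j'$ are original, and we call their cells $a,b$. For any vector field $V$,

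$$|V\cdot\nabla\Phi|=|(PV)_j-(PV)_{j'}|\le\operatorname{osc}PV\le\operatorname{osc}V.$$

We split

$$\mu_j-\mu_{j'}=(\mu_j-\bar\mu_a)+(\bar\mu_a-\bar\mu_b)+(\bar\mu_b-\mu_{j'})$$

and apply eq. (11) with $F=\Phi$ to each term.

The middle term vanishes if $a=b$. Otherwise eqs. (14), (17) and (18) bound its contribution by

$$3Q^4\int\bar\mu_a\bar\mu_b\,\Omega\le12\varepsilon\mathcal N_\sigma .$$

For the first term, $\mathcal LV=\bar\mu_a\delta_j-\mu_j1_a/|a|$ is supported in $a$. Hence

$$(PV)_l=\mathsf E_lV_J=\mathsf E_l(PV)_J+\mathsf E_l(\mathcal LV)_J .$$

By the upper bound in eq. (16), $|\mathsf E_l(\mathcal LV)_J|\le Q^2\mu_j/n$. By the lower bound, the laws of $J$ for different $l$ have a common part of mass $Q^{-2}$. It follows that

$$\operatorname{osc}PV\le(1-Q^{-2})\operatorname{osc}PV+2Q^2\mu_j/n .$$

So $\operatorname{osc}PV\le2Q^4\mu_j/n$, and the first term contributes at most $2\varepsilon\mathcal N_\sigma$. The third term is bounded in the same way.

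Summing over $\sigma$, the right side of eq. (19) is at most $16\varepsilon$. ∎

## V. Eigenfunction fluctuations

### A. Two elementary estimates

Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm, and put $\|T\|_*=\|T\|_2+|\mathrm{Tr}\,T|$.

The first estimate (appendix C) recovers a matrix from two Gaussian vectors. Let $T,T'$ be nonzero positive semidefinite matrices, and let $0<\delta\le1$. Evaluate $\xi^\dagger T'\xi/\xi^\dagger T\xi$ at two independent standard vectors. If the two values agree within a factor $e^\delta$ with probability at least $1-10^{-3}$, then

$$\|T'-\lambda T\|_*=O(\delta)\,\lambda\,\mathrm{Tr}\,T\qquad\text{for some }\lambda>0. \tag{20}$$

Two standard vectors in $\mathcal K$ span a uniformly random plane, and eq. (9) gives $\mathrm{Prob}(2r>\delta)=O(\varepsilon/\delta^2)$. Apply Markov's inequality to the conditional probability of this event given the bordered matrix, and then use eq. (20) with $T=1$ and $T'=M_f$. Except with probability $O(\varepsilon/\delta^2)$, we obtain

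$$\|M_f-\lambda\|_2=O(k\delta)\,\lambda\qquad\text{for some }\lambda>0. \tag{21}$$

The second estimate (appendix D) compares nearby intensities. Let $k\ge1$ and let $\psi$ be a uniformly random unit vector of $\mathcal K$. If the cell of the column $j$ is at graph distance $\ell$ from the cell $a$, then

$$\Big\langle\Big(\frac{y_j}{y(a)}\Big)^2\Big\rangle\le\frac{36\,K^{24(\ell+1)}}{n^2}. \tag{22}$$

### B. Common envelope

We now prove Theorem 2(a). Let $A$ be $C$ or $C^\dagger$, let $A^+$ be its pseudoinverse, and let $a$ be a cell of its columns. Append a block $\Xi$ of auxiliary columns: two if $A=C$, and $\nu+2$ if $A=C^\dagger$. Then $2\le k\le\nu+2$.

Conditionally on $A$, the original components of $\mathcal K$ form a subspace distributed as

$$\ker A\oplus\mathrm{span}(A^+\xi,A^+\xi'), \tag{23}$$

with $\xi,\xi'$ independent and standard. For $A=C$ this is immediate. For $A=C^\dagger$, the equation $Ax+\Xi z=0$ requires $\Xi z$ to lie in the range of $A$. This constraint on $z$ involves only the component of $\Xi$ orthogonal to the range. That component is independent of $A^+\Xi$, and $x=-A^+\Xi z$.

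Choose $f_j=m^{-\ell}$, where $\ell$ is the distance from the cell of $j$ to $a$. This weight is $m$-regular, so $\varepsilon=O(m^{-2})$. Eq. (21) with $\delta=m^{-1/4}$ gives

$$M_f=\lambda\big(1+O(m^{-1/4})\big)$$

on an event $\mathcal G$ of probability $1-O(m^{-3/2})$.

At most $Kn\Delta^\ell$ columns lie at distance $\ell$ from $a$. Eq. (22) therefore gives

$$\Big\langle\frac{f(\psi)-y(a)}{y(a)}\Big\rangle\le6K\sum_{\ell\ge1}m^{-\ell}\Delta^\ell K^{12(\ell+1)}=O(1/m).$$

Let $M_a$ be the operator on $\mathcal K$ representing $y(a)$, so that $0\le M_a\le M_f$. On $\mathcal G$ we have $y(a)\le2\lambda$. Averaging over $\psi$ gives

$$\big\langle1_{\mathcal G}\,\mathrm{Tr}(M_f-M_a)/\lambda\big\rangle=O(1/m).$$

By Markov's inequality, $M_a=\lambda(1+O(m^{-1/4}))$ except with probability $O(m^{-1/2})$.

Let $\Psi$ be an isometry onto $\ker A$, and put $B=[\,\Psi,\ A^+/\|A^+\|_2\,]$. The images under $B$ of two independent standard vectors lie in a subspace of the form (23). By Markov's inequality again, the hypothesis of eq. (20) holds for $T=B^\dagger B$ and $T'=B^\dagger E_aB$, with $\delta=O(m^{-1/4})$, outside a set of $A$ of probability $O(m^{-1/2})$. Since $\mathrm{Tr}\,T\le\nu+1$,

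$$\|B^\dagger E_aB-\lambda_aB^\dagger B\|_*=O(m^{-1/4})\,\lambda_a \tag{24}$$

for some $\lambda_a>0$.

For $A=C$, the matrix $B$ maps an orthonormal basis to the vectors $\sqrt{q_k}\,Z_k$. The matrix elements of eq. (24) in that basis give eq. (6). The choice $A=C^\dagger$ gives the statement for $X_k$. ∎

### C. Rows of one cell

Let $I$ be a fixed set of $m$ rows of $A$ lying in one cell, and let $A_I$ be the corresponding submatrix. Let $\Psi$ now be an isometry onto the kernel of the other rows, chosen as a function of those rows. This kernel has dimension $k=m\pm\nu$.

Given the other rows, the rows of $A_I\Psi$ are independent Gaussians. Row $i$ has covariance

$$M_i=\Psi^\dagger\,\mathrm{diag}(h_{i\cdot})\,\Psi,$$

where $h$ now denotes the variances of $A$. Put $v_i=\mathrm{Tr}M_i/k$. Condition (S) gives $v_i\le Kv_{i'}$.

Apply eq. (21) to each $i\in I$, with $Q=K$ and $\delta=m^{-2}$. Except with probability $O(m^5/g)=O(1/m)$, we get

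$$\|M_i/v_i-1\|_2=O(1/m)\qquad\text{for all }i\in I.$$

A centred Gaussian of covariance $1+D$ has relative entropy $\mathrm{Tr}D-\log\det(1+D)$ with respect to the standard one. This is at most $\|D\|_2^2$ when $\|D\|_2\le1/2$. The total over the $m$ rows is thus $O(1/m)$. By Pinsker's inequality there is a standard $m\times k$ matrix $G$, independent of the other rows, such that

$$\mathrm{Prob}\big(A_I\Psi\ne v^{1/2}G\big)=O(m^{-1/2}). \tag{25}$$

To prove Theorem 2(b), take $A=C^\dagger$. A vector $z\in\mathbb C^I$ extends to a chiral state exactly when $z^\dagger A_I$ lies in the span of the other rows, that is, when $z^\dagger A_I\Psi=0$. On the event $A_I\Psi=v^{1/2}G$, this means $v^{1/2}z\in\ker G^\dagger$. The last space is a uniformly random $\nu$-dimensional subspace, independent of $v$. ∎

## VI. Spectral fluctuations

We now prove Theorem 1. For a nonzero positive semidefinite matrix write $\hat T=T/\mathrm{Tr}\,T$. For every $\lambda>0$,

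$$\hat T'-\hat T=\frac{(T'-\lambda T)-\hat T'\,\mathrm{Tr}(T'-\lambda T)}{\lambda\,\mathrm{Tr}\,T},
\qquad\text{so}\qquad
\|\hat T'-\hat T\|_2\le\frac{\|T'-\lambda T\|_*}{\lambda\,\mathrm{Tr}\,T}. \tag{26}$$

Let $\phi_i$ be the columns of $C^+$, and put

$$T=\sum_i\phi_i\phi_i^\dagger,\qquad T_S=\sum_{i\in S}\phi_i\phi_i^\dagger .$$

The nonzero eigenvalues of $\hat T$ are $q_1(C),\dots,q_N(C)$. Fix a cell $a$ of rows. We pass from $\hat T$ to a standard matrix in three steps. Each has Hilbert–Schmidt error $O(m^{-1/4})$, except with probability $O(m^{-1/2})$.

### A. From the whole system to one cell

Eq. (24) for $A=C^\dagger$, together with eq. (26), gives $\|\hat T_a-\hat T\|_2=O(m^{-1/4})$.

### B. From one cell to $m$ rows

Append $\nu+1$ auxiliary columns to $C^\dagger$. As in eq. (23), the original components of the null vector are distributed, up to a scalar, as $\psi_i=\phi_i^\dagger\xi$ with $\xi$ standard. At fixed $C$, Hölder's inequality gives

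$$\tfrac{\sqrt\pi}{2}\|\phi_i\|=\langle|\psi_i|\rangle_\xi\le\big\langle y_i^2/y(a)^2\big\rangle_\xi^{1/4}\,(\mathrm{Tr}\,T_a)^{1/2}.$$

By eq. (22), $\langle\|\phi_i\|^4/(\mathrm{Tr}\,T_a)^2\rangle=O(n^{-2})$ for $i\in a$.

Let $I$ be a uniformly random $m$-element subset of $a$, independent of $C$. Sampling without replacement has variance at most that of sampling with replacement. Hence

$$\Big\langle\frac{\big\|\frac{|a|}{m}T_I-T_a\big\|_*^2}{(\mathrm{Tr}\,T_a)^2}\Big\rangle\le\frac{4|a|}{m}\sum_{i\in a}\Big\langle\frac{\|\phi_i\|^4}{(\mathrm{Tr}\,T_a)^2}\Big\rangle=O(1/m).$$

Chebyshev's inequality and eq. (26) give $\|\hat T_I-\hat T_a\|_2=O(m^{-1/4})$.

### C. From $m$ rows to the Ch-GUE

The nonzero spectrum of $T_I$ is that of the $I\times I$ block of $(CC^\dagger)^{-1}$. By the Schur complement formula this block is $(C_I\Psi\Psi^\dagger C_I^\dagger)^{-1}$, with $\Psi$ as in section V C.

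Apply eq. (25) with $A=C$, conditionally on $I$. Except with probability $O(m^{-1/2})$, the block equals

$$v^{-1/2}(GG^\dagger)^{-1}v^{-1/2}.$$

Write $(GG^\dagger)^{-1}=UDU^\dagger$, where $D$ is diagonal and $U$ is a Haar unitary independent of $D$ and $v$. Put $\beta=mv^{-1}/\mathrm{Tr}\,v^{-1}$, so that $\mathrm{Tr}\,\beta=m$ and $0<\beta\le K$. Up to a scalar, the block has the spectrum of

$$D'=D^{1/2}U^\dagger\beta UD^{1/2}.$$

The second moments of a Haar conjugate satisfy

$$\big\langle|(U^\dagger\beta U)_{kl}-\delta_{kl}|^2\big\rangle_U\le\frac{\mathrm{Tr}(\beta-1)^2}{m^2-1}=O(1/m).$$

Thus $\langle\|D'-D\|_*^2\rangle_U=O(1/m)(\mathrm{Tr}D)^2$, and as before $\|\hat D'-\hat D\|_2=O(m^{-1/4})$.

The eigenvalues of $\hat D$ are the $q_k(G)$. Applying the Hoffman–Wielandt inequality to each of the three steps proves eq. (4).

### D. The limit

Let $s_1\le\dots\le s_m$ be the singular values of $G$. We use the classical hard-edge limit [21]: for fixed $k$ and $\nu$, the vector $2\sqrt m\,(s_1,\dots,s_k)$ converges in distribution to $(\zeta_1,\dots,\zeta_k)$ as $m\to\infty$.

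Let $G'$ be $G$ with one row removed. By interlacing,

$$\sum_{l\ge2}s_l^{-2}\le\mathrm{Tr}(G'G'^\dagger)^{-1},$$

and the right side has mean $(m-1)/(\nu+1)$. So for each fixed $k$, $q_k(G)$ stays away from zero in probability.

Eq. (4) now implies $q_k(C)/q_k(G)\to1$ in probability. Since $e_k/e_1=(q_1/q_k)^{1/2}$, eq. (5) follows. ∎

## VII. Connections

### A. Bipartite disordered lattices

Place one orbital of each sublattice at every site of $\{1,\dots,L\}^d$, and let $1\le W\le L$ be an integer. Suppose that the variances satisfy

$$|\log h_{xy}-\log h_{x'y'}|\le\kappa\qquad\text{whenever }|x-x'|_\infty\le W\text{ and }|y-y'|_\infty\le W . \tag{27}$$

Examples are $e^{-|x-y|/W}$ and $(1+|x-y|/W)^{-\alpha}$, with open or periodic boundaries. These may be multiplied entrywise by arbitrary factors lying between two positive constants. Deleting any $\nu$ rows creates $\nu$ chiral states.

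**Corollary 4.** *For centred complex Gaussian elements satisfying eq. (27), with $d,\kappa,\nu$ fixed, Theorems 1 and 2 apply with*

$$g\ge c\,\frac{W^2}{L}\quad(d=1),\qquad g\ge c\,\frac{W^2}{\log(2L/W)}\quad(d=2),\qquad g\ge c\,W^d\quad(d\ge3),$$

*once the right side is large. Here $c>0$ depends only on $d$. In particular, for $d\ge3$ eq. (5) holds whenever $W\to\infty$, however fast $L$ grows.*

*Proof.* Divide the lattice into $\lfloor L/W\rfloor^d$ boxes with sides between $W$ and $2W$. For $W^d\ge2\nu+2$, condition (S) holds with $n=W^d/2$, $\Delta=2d$ and $K=\max(e^{4\kappa},2^{d+1})$. The largest resistance in a grid of side $\ell$ is at most a constant times $\ell$ for $d=1$, a constant times $\log2\ell$ for $d=2$, and a constant for $d\ge3$ [22]. ∎

For $d\ge3$ and a fixed large $W$, the bound (4) holds for every $L$. The level ratios therefore remain close to those of the Ch-GUE in the thermodynamic limit.

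The intermediate statistics discussed in section VIII D of [2] can thus persist in the present class only if $g$ stays bounded. The nearest-neighbour lattices cited there do not satisfy eq. (27), and we make no claim about them.

### B. Chiral Brownian ensembles

The complex Ch-BE of [2] is

$$C(Y)=e^{-\gamma Y}C(0)+\Big(\frac{1-e^{-2\gamma Y}}{\gamma}\Big)^{1/2}C_v,$$

where $C_v$ is an independent Ch-GUE block.

Suppose that $C(0)$ is drawn from an ensemble (1) satisfying (S). The variances of $C(Y)$ are a positive multiple of $h_{ij}$ plus a nonnegative constant, so they satisfy (S) with the same cells and parameters. Theorems 1 and 2 then hold uniformly in $Y\ge0$. For initial ensembles of diverging conductance, the near-zero level ratios are already stationary at $Y=0$ and show no crossover.

## VIII. Conclusion

For centred complex Gaussian chiral ensembles with slowly varying variances, one conductance bounds the distance of the normalized near-zero spectrum from that of the Ch-GUE. The same parameter controls the relative weights of the low-lying eigenfunctions and the local Gaussian structure of the chiral states. The bounds hold on any graph of bounded degree and do not involve the size of the matrix.

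Several questions are not settled here. We do not determine the overall scale of the levels, and we prove no converse. The exponents in eqs. (4) and (6) have not been optimized. At fixed $W$ in $d\ge3$ we obtain closeness to the Bessel ratios, not convergence to them. Strictly finite-range hopping is excluded, because eq. (12) needs comparable variances in every row. Real and quaternion elements would need a substitute for eq. (8).

## Appendix A: Derivation of eq. (8)

Let $\mathsf A$ be the square matrix with the probe $i$ deleted. Fix an original column $j_0$ and normalize $\psi_{j_0}=1$. Almost surely $\mathsf A\psi=0$ has exactly one such solution. For each row $s$ put

$$D_s=\sum_jh_{sj}y_j>0,\qquad p_{sj}=h_{sj}y_j/D_s.$$

The Kac–Rice formula [23] expresses the density of zeros of a nondegenerate Gaussian field as the density of its value at zero times the conditional mean of its absolute Jacobian. Here it gives the density

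$$\prod_{s\ne i}\frac1{\pi D_s}\;\Big\langle\big|\det(\mathsf A_{sj})_{j\ne j_0}\big|^2\;\Big|\;\mathsf A\psi=0\Big\rangle .$$

Passing to the variables $t_j$ and integrating the phases multiplies this by $\prod_{j\ne j_0}\pi y_j$. We absorb the factors $y_j$ by replacing $\mathsf A_{sj}$ with $\mathsf A_{sj}\psi_j$ in the determinant.

Under the conditioning the rows remain independent. The variables $\mathsf A_{sj}\psi_j$ and $\mathsf A_{sj'}\psi_{j'}$ have covariance $D_s\,p_{sj}(\delta_{jj'}-p_{sj'})$. Expanding the determinant and its conjugate gives

$$\rho_i(t)=\sum_{\sigma:\,\sigma(j_0)=i}\det\big[p_{\sigma(j)j}(\delta_{jj'}-p_{\sigma(j)j'})\big]_{j,j'\ne j_0}=\sum_{\sigma:\,\sigma(j_0)=i}\Big(\prod_{j\ne j_0}P_{jj}\Big)\det\mathcal L^{(j_0)} .$$

This holds for every original column $j_0$. Multiply by $p_{ij_0}$ and sum over these columns. Since $\sum_{j_0}p_{ij_0}=1$, the result is eq. (8).

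## Appendix B: Derivation of eq. (11)

Both sides are bilinear in $\alpha,\beta$, so it suffices to take $\alpha=\delta_j$ and $\beta=\delta_{j'}$ with $j\ne j'$. Use coordinates with $t_{j'}=0$, and write $d_l=\det\mathcal L^{(l)}$.

We have $\partial\log P_{ll}/\partial t_{l'}=\mathcal L_{ll'}$, so $\mathcal L^{(j')}$ is a Jacobian matrix. By Piola's identity, the $j$-th column $U$ of its adjugate is a divergence-free vector field. Put $U_{j'}=0$.

For $l\ne j'$ we have $(\mathcal LU)_l=d_{j'}\delta_{lj}$. The relation $d\mathcal L=0$ then gives $(\mathcal LU)_{j'}=-d_j$. Thus $V=wU$ solves eq. (10), and

$$\operatorname{div}V=w\,U\cdot\nabla\log w=w\sum_l(\mathcal LU)_l=\mu_{j'}-\mu_j .$$

It remains to exclude boundary terms. In this paragraph $\lesssim$ allows constants depending on the whole variance matrix. Normalize $\sum_ly_l=1$, and let $c$ be any cell. If $\sigma(l)$ is not a probe, then $P_{ll}\lesssim y_l$. If it is a probe, then $P_{ll}\lesssim y_l/y(c)$. There are fewer than $n/2-1$ probes, and $y(c)\ge\prod_{l\in c}y_l^{1/n}$. Hence

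$$\frac{w}{y(c)}\lesssim\prod_ly_l^{1/2}\le e^{-\operatorname{osc}(t)/2}.$$

Moreover $\mu_l\lesssim w$, $|V|\lesssim w$ and $\bar\mu_a/\bar\mu_c\lesssim1/y(c)$. In particular $\bar\mu_a^2/\bar\mu_c$ is integrable.

For $F=1$, $F=\Phi$ and $F=\bar\mu_a/\bar\mu_b$, the products $FV$ and $F\operatorname{div}V$ therefore decay exponentially. The term $V\cdot\nabla F$ is integrable in each application: $\nabla\Phi$ is bounded, and in section IV C this term lies between $0$ and $4Q^4\bar\mu_a^2\Omega$. The divergence theorem gives eq. (11).

## Appendix C: Derivation of eq. (20)

By Fubini's theorem we can fix the second vector so that the two values agree within a factor $e^\delta$ with probability at least $1-10^{-3}$ over the first. Let $\lambda$ be the value at the fixed vector, and put

$$S=\xi^\dagger(T'-\lambda T)\xi .$$

By Markov's inequality, $\xi^\dagger T\xi\le10^3\,\mathrm{Tr}\,T$ with probability at least $1-10^{-3}$. Hence

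$$|S|\le2\cdot10^3\,\delta\lambda\,\mathrm{Tr}\,T$$

except with probability at most $2\cdot10^{-3}$.

A quadratic polynomial in Gaussian variables satisfies $\langle S^4\rangle\le81\langle S^2\rangle^2$ [24]. By the Paley–Zygmund inequality, $S^2\ge\langle S^2\rangle/2$ with probability at least $1/324$. This exceeds $2\cdot10^{-3}$, so the two events intersect. Since

$$\langle S^2\rangle=\|T'-\lambda T\|_2^2+\big(\mathrm{Tr}(T'-\lambda T)\big)^2,$$

eq. (20) follows.

## Appendix D: Derivation of eq. (22)

Add $k-1$ probes of weight $\mathbf 1$, so that $\psi$ becomes the null vector. Choose three distinct columns $j_1,j_2,j_3$ in $a\setminus\{j\}$. In every row, the variances of these columns and of column $j$ agree within the factor $Q=K^{\ell+1}$.

Condition on all the other columns, and project the four onto the three-dimensional orthogonal complement of the others. The four corresponding components of $\psi$ form the null vector of the resulting $3\times4$ matrix.

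Multiplication on the left by an invertible matrix leaves this null vector unchanged. We may therefore assume that the four independent columns have covariances between $Q^{-1}$ and $Q$. Their joint density is then at most $Q^{24}$ times that of a matrix with independent elements of variance $Q$.

For the latter matrix, the intensities of the null vector are proportional to four independent exponential variables. The square of one such variable divided by the square of the sum of the other three has mean $2\cdot\frac12=1$. Hence

$$\Big\langle\frac{y_j^2}{(y_{j_1}+y_{j_2}+y_{j_3})^2}\Big\rangle\le Q^{24}.$$

The set $a\setminus\{j\}$ contains at least $n/6$ disjoint triples. Averaging over them and using the convexity of $x^{-2}$ gives eq. (22).
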